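\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{When does the sweet spot exist?\\ Noise thresholds for intrinsic dimension estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest-neighbour estimators of the Intrinsic Dimension (ID) rely on a sweet spot, a range of scales above the noise and below the curvature of the data manifold. We determine how much noise closes this range, and what it costs to estimate the ID afterwards. Consider a manifold of unit reach and volume at most $V$, observed in $\R^D$ with Gaussian noise of standard deviation $\sigma$ per coordinate. The minimax sample size has three regimes. It is of order $\sqrt V$, as without noise, up to $\sigma\asymp(D\log V)^{-1/4}$. Past this threshold it jumps to $\sigma^4D\,V^{1+o(1)}$, and smaller samples can be indistinguishable from an isotropic Gaussian cloud. Past $\sigma\asymp(\log V)^{-1/2}$ it exceeds every power of $V$. A single estimator attains the first two rates. It selects its own scale and is given neither the noise level, the reach nor the volume.
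\end{abstract}

\section{Introduction}
\label{sec:intro}
High-dimensional data are often modelled as noisy observations of a manifold, whose dimension is called the Intrinsic Dimension (ID). The most widely used estimators read it from ratios of nearest-neighbour (NN) distances (\citealp{levina,facco,denti}). Their output depends on the scale, because small neighbourhoods are dominated by noise and large ones by the way the manifold bends and folds. \citet{dinoia} call the range in between the \emph{sweet spot}, and search for it with their Adaptive Binomial ID Estimator (ABIDE). They show its robustness to noise by experiment, while their theory concerns data lying exactly on the manifold. Their work raises three questions. For which noise levels is there a sweet spot? Can it be located from the data whenever it exists? And can the ID still be recovered when it does not?

Existing theory covers little of this ground. Without noise, \citet{kim} bound the minimax probability of error, and \citet{grillet} prove that $O(\sqrt V)$ uniform points suffice for a manifold of unit reach and volume $V$. With noise of standard deviation $\sigma$ in each of $D$ coordinates, multiscale principal component analysis is analysed by \citet{little} when $\sigma\sqrt D$ is at most of the order of the radius of curvature, and \citet{chen} prove consistency for small noise. Large noise is treated by \citet{koltchinskii} and \citet{fefferman}, without a sharp dependence on $V$ and $D$. It is known that high-dimensional noise mostly adds a constant to all squared distances (\citealp{elkaroui}). \citet{capelli} uses this fact to correct the Two Nearest Neighbours estimator, and notes that the correction fails at squared distances of order $\sigma^2\sqrt D$. Whether such a barrier binds every method has, to our knowledge, not been settled. The closest sharp results concern mixtures of $K$ Gaussians: the thresholds for detection and clustering (\citealp{banks,even}), and the separation $\sqrt{\log K}$ needed for learning from polynomially many points (\citealp{regev}). They do not settle our problem, since the ID can be found from far fewer points than are needed to cluster or reconstruct the data.

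In this paper we answer the three questions for isotropic Gaussian noise. First, noise is free up to $\sigma\asymp(D\log V)^{-1/4}$: the sample complexity remains $\sqrt V$, although each point may be displaced by much more than the reach. Second, this threshold is a barrier for every method, and the cost of crossing it is abrupt. The exponent of $V$ jumps from $1/2$ to $1$, and the sample complexity becomes $\sigma^4D\,V^{1+o(1)}$. It stays so until a second threshold, $\sigma\asymp(\log V)^{-1/2}$, after which no power of $V$ suffices. Third, the upper bounds require no prior knowledge of the scale. One data-driven rule selects both the size and the type of the neighbourhoods.

Section~\ref{sec:meth} sets up the model and the estimator. Section~\ref{sec:res} states the main theorem, and Section~\ref{sec:disc} discusses what it leaves open. All proofs are in the Appendix.

\section{Methodology}
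\label{sec:meth}
\subsection{Noisy manifolds and sample complexity}
Fix an integer $\bar d\ge2$ and a number $\Gamma\ge2$. Recall that a set has reach at least $R$ if every point at distance less than $R$ from it has a unique nearest point in it. The reach limits both the curvature of a manifold and how closely its folds approach each other.

\begin{assumption}
\label{as:M}
$M\subset\R^D$ is a smooth, compact, connected manifold without boundary, of dimension $d\in\{1,\dots,\bar d\}$. For some $R>0$, its reach is at least $R$ and its volume is at most $VR^d$.
\end{assumption}

\begin{assumption}
\label{as:X}
We observe $X_i=Y_i+\sigma Z_i$, $i=1,\dots,n$, where $0\le\sigma\le sR$ and all the variables $Y_i,Z_i$ are independent. Here $Z_i\sim\mathcal N(0,I_D)$, and the $Y_i$ have a common law $\mu$ whose density $f$ on $M$ satisfies $\sup f\le\Gamma\inf f$.
\end{assumption}

Thus $V$ and $s$ are the volume and the noise level in units of the reach. The \emph{sample complexity} $n^*=n^*(V,s,D)$ is the smallest $n$ for which some estimator returns $d$ with probability at least $3/4$ under every law satisfying the two assumptions. It will be governed by
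\[
\kappa=s^4D\log V .
\]

\subsection{Pair and block neighbourhoods}
Noise changes a squared distance in two ways. It adds the offset $2\sigma^2D$, and it adds a fluctuation of order $\sigma^2\sqrt D$. The offset can be removed by taking differences. The fluctuation can only be averaged out. We therefore use two summaries of the neighbourhood structure.

The \emph{pair curve} $Q_1(k)$ is the $k$-th smallest of the $N_1=\binom n2$ numbers $\|X_i-X_l\|^2$, $i<l$. It is informative as soon as the sample contains a few close pairs, but it does no averaging.

For the second summary, let $\pi$ be a partition of $\{1,\dots,n\}$ without singletons, let $\pi(i)$ be the block containing $i$, and put
\[
\cost_X(\pi)=\frac1n\sum_{i=1}^n\frac1{|\pi(i)|-1}\sum_{l\in\pi(i)}\|X_i-X_l\|^2 .
\]
For $2\le k\le N_2=n$, the \emph{block curve} $Q_2(k)$ is the least cost of a partition whose blocks all have at least $k$ elements. Without noise it behaves like the mean squared $k$-NN distance. With noise it is much more stable, because every point has the same total weight and the neighbours of a point must also be neighbours of each other. The cost is a variant of the $K$-means criterion, whose optimality for high-dimensional clustering is due to \citet{even}. Quantization errors were used to estimate the ID by \citet{raginsky}, and doubly stochastic weights were used against noise by \citet{landa}.

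The fluctuations of the two curves, relative to the offset, are bounded by multiples of the known quantities
\begin{equation}
\label{eq:eta}
\eta_1(k)=\sqrt{\frac{\log n}{D}}+\frac{\log n}{D},\qquad
\eta_2(k)=\sqrt{\frac{\log(en/k)}{kD}}+\frac{\log(en/k)}{D}.
\end{equation}

\subsection{Increment Ratio Intrinsic Dimension Estimator (IRIDE)}
In a sweet spot, $Q_j(k)-2\sigma^2D$ grows like $k^{2/d}$. For a large integer $L$, the statistic
\begin{equation}
\label{eq:ratio}
\Psi_j(k)=\log_L\frac{Q_j(L^2k)-Q_j(Lk)}{Q_j(Lk)-Q_j(k)}
\end{equation}
should then be close to $2/d$, whatever the offset. This is the device by which \citet{pickands} removed the location parameter from the estimation of a tail index.

It remains to choose $j$ and $k$. Call $(j,k)$ \emph{admissible} if $k\in\{L,L^2,\dots\}$, $L^2k\le N_j$, and
\begin{equation}
\label{eq:adm}
L\eta_j(k)\le1,\qquad Q_j(Lk)\ge\big(1+L\eta_j(k)\big)Q_j(k).
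\end{equation}
This test guards against noise: it asks the curve to rise by more than fluctuations can explain. To guard against curvature, we take the admissible candidate with the smallest $Q_j(L^2k)$. We cannot tell which physical scale a candidate probes, as the offset is unknown. But all candidates share that offset, so we can tell which one probes the smallest scale. Algorithm~\ref{alg} summarises the procedure. The integer $L$ depends only on $\bar d$ and $\Gamma$, and is fixed in Appendix~\ref{app:upper}.

\begin{algorithm}[!htb]
\caption{IRIDE}
\label{alg}
\begin{algorithmic}[1]
\State compute $Q_j(k)$ for $j=1,2$ and $k\in\{L,L^2,\dots\}$, $k\le N_j$
\State list the admissible $(j,k)$; if there is none, \textbf{return} $\widehat d=1$
\State choose an admissible $(j^*,k^*)$ minimizing $Q_j(L^2k)$
\State \textbf{return} the $\widehat d\in\{1,\dots,\bar d\}$ for which $2/\widehat d$ is nearest to $\Psi_{j^*}(k^*)$, breaking ties arbitrarily
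\end{algorithmic}
\end{algorithm}

\section{Noise thresholds}
\label{sec:res}
\subsection{The three regimes}
\begin{theorem}
\label{thm}
There are constants $c,C>0$, depending only on $\bar d$ and $\Gamma$, such that the following holds whenever $V\ge C$ and $D\ge C\log V$.
\begin{enumerate}
\item[(i)] If $\kappa\le c$, then
\[ c\sqrt V\le n^*\le C\sqrt V. \]
\item[(ii)] If $\kappa\ge C$ and $s^2\log V\le c$, then
\[ c\,s^4D\,V^{1-C/\sqrt\kappa}\le n^*\le C\,s^4D\,V\log V. \]
\item[(iii)] If $s^2\log V\ge C$, then
\[ n^*\ge V^{\,c\log(s^2\log V)}. \]
\end{enumerate}
In (i) and (ii), IRIDE returns $d$ with probability at least $0.9$ for every $n$ above the upper bound. The lower bounds hold even if $\sigma$, $R$ and $V$ are known and $d$ is known to be one of two given values.
\end{theorem}

When the parameters are powers of one another, substitution gives the exact exponent.

\begin{corollary}
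\label{cor}
Let $D=\lceil V^\alpha\rceil$ and $s=D^{-\beta}$, with $\alpha>0$ and $\beta\ge0$ fixed. Then
\[
\lim_{V\to\infty}\frac{\log n^*}{\log V}=
\begin{cases}
1/2, & \beta>1/4,\\
1+\alpha(1-4\beta), & 0<\beta\le1/4,\\
\infty, & \beta=0.
\end{cases}
\]
\end{corollary}

The jump at $\beta=1/4$ is the closing of the sweet spot. In regime (i), a bounded number of close pairs reveals the ID, and most of the manifold need never be sampled. In regime (ii), noise imitates close pairs, and the upper bound pools of the order of $\kappa$ points from each patch of the size of the reach. The lower bound shows that no other statistic avoids this cost. Below it, the whole sample from a suitable random manifold, of any dimension $d\le\bar d$, is within total variation distance $0.2$ of one and the same isotropic Gaussian sample.

\subsection{Comparison with ratio-based estimators}
Regime (i) extends well beyond the range of estimators built on ratios of distances. Take the unit circle, and let $\sigma^2D\to\infty$ with $\log n=o(D)$. On the event of Proposition~\ref{prop:noise}, all interpoint distances agree up to a factor $1+o(1)$. ABIDE counts neighbours in two balls, the outer one passing through a data point and the inner one smaller by the factor $0.2032^{1/d}$, where $d$ is the current iterate. For $d\le\bar d$ all the inner balls are eventually empty, so the iteration has no fixed point in $(0,\bar d]$, however the neighbourhoods are chosen. IRIDE identifies the circle from a bounded number of points up to $\sigma=cD^{-1/4}$. The tolerated noise is larger by a factor of order $D^{1/4}$.

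\section{Discussion}
\label{sec:disc}
We have located the two noise thresholds of ID estimation up to constant factors, and shown that one automatic choice of scale works on both sides of the first. The relevant measure of noise for NN methods is the fluctuation $\sigma^2\sqrt D$ of the squared distances, which is much smaller than their offset $2\sigma^2D$.

Some points remain open. In regime (ii) our bounds differ by a factor of order $V^{C/\sqrt\kappa}\log V$. This is $V^{o(1)}$ when $V,\kappa\to\infty$, and $O(\log V)$ when $s^4D\ge\log V$. We do not determine the exponent inside the two windows where $\kappa$ or $s^2\log V$ is of order one, and we give no upper bound in regime (iii).

The pair curve is computed in $O(n^2(D+\log n))$ operations. The proof of Proposition~\ref{prop:upper} shows that it suffices by itself when $n\ge C\sqrt V$, $\log n\le cD$ and $s^4D\log n\le c$. The block curve is a combinatorial minimum, and we claim no efficient algorithm for it. Finally, the value of $L$ given by our proofs is far too large for practical use, and we have not studied its numerical calibration.

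\appendix
\section*{Appendix}
Appendix~\ref{app:upper} proves the upper bounds of Theorem~\ref{thm}, and Appendix~\ref{app:lower} the lower bounds.

\section{Theoretical guarantees}
\label{app:upper}
We bound the effect of noise on the two curves (Proposition~\ref{prop:noise}), find their growth without noise (Proposition~\ref{prop:scaling}), and then analyse the selection rule (Proposition~\ref{prop:upper}).

\paragraph{Notations and conventions.}
The letters $c,C$ denote positive constants which depend only on $\bar d,\Gamma$ and may change from line to line. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius (Hilbert--Schmidt) norm. We write $X,Y,Z$ for the $n\times D$ matrices with rows $X_i,Y_i,Z_i$, and $q_j$ for the curve $Q_j$ computed from $Y$. Both $q_1$ and $q_2$ are non-decreasing.

IRIDE is scale invariant, so in this section we take $R=2$. Let $v\le2^{\bar d}V$ be the volume of $M$. For $y\in M$ and $r\le R/2$, the volume of $M\cap B(y,r)$ lies between two multiples of $r^d$ that depend only on $d$ (\citealp[Corollary~3.4]{grillet}). Hence, for a constant $a\ge1$,
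\begin{equation}
\label{eq:ahlfors}
\frac{r^d}{av}\le\mu(B(y,r))\le\frac{ar^d}{v},\qquad y\in M,\quad 0<r\le1.
\end{equation}
In particular $v\ge1/a$. We set $S=\sigma^2D$ and $p_j(k)=(kv/N_j)^{2/d}$.

\begin{proposition}
\label{prop:noise}
There is an absolute constant $B\ge1$ such that, with probability at least $0.95$, for $j=1,2$ and all $k$,
\begin{equation}
\label{eq:noise}
|Q_j(k)-2S-q_j(k)|\le\tfrac12q_j(k)+B\eta_j(k)S .
\end{equation}
\end{proposition}

\begin{proof}
We use two standard bounds, each failing with probability at most $2e^{-x}$ (\citealp[Chapter~2]{blm}). A centred Gaussian variable is at most $\sqrt{2x}$ standard deviations in absolute value, and for a symmetric matrix $W$,
\begin{equation}
\label{eq:chaos}
|\tr(Z^\top WZ)-D\tr W|\le2\|W\|_F\sqrt{Dx}+2\|W\|x .
\end{equation}

The difference $\|X_i-X_l\|^2-\|Y_i-Y_l\|^2$ is the sum of $\sigma^2\|Z_i-Z_l\|^2$ and a centred Gaussian of variance $8\sigma^2\|Y_i-Y_l\|^2$. Take $x=10\log n$. The first term is within $C\eta_1S$ of $2S$, and the second is at most $\frac12\|Y_i-Y_l\|^2+8\sigma^2x$ in absolute value. This holds for all pairs, except with probability $2n^{-8}$. The resulting upper and lower bounds on $\|X_i-X_l\|^2$ are increasing in $\|Y_i-Y_l\|^2$, so they pass to order statistics. This gives \eqref{eq:noise} for $j=1$.

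Next let $\pi$ have blocks of size at least $k\ge2$, and put $h=\log(en/k)\ge1$. Set $W_{il}=1/(|\pi(i)|-1)$ for $l\in\pi(i)\setminus\{i\}$, and $W_{il}=0$ otherwise. Then $W$ is symmetric and stochastic, with $\tr W=0$, $\|W\|\le1$ and $\|W\|_F^2\le2n/k$. Since $\cost_X(\pi)=\frac2n\tr X^\top(I-W)X$,
\[
\cost_X(\pi)-\cost_Y(\pi)=\frac{2\sigma^2}n\|Z\|_F^2-\frac{2\sigma^2}n\tr Z^\top WZ+\frac{4\sigma}n\tr Y^\top(I-W)Z .
\]
The first term does not depend on $\pi$. By \eqref{eq:chaos} for the identity matrix with $x=5$, it is within $C\eta_2(k)S$ of $2S$ for every $k$. For the other two take $x=10nh$. The second term is at most $C\sigma^2(\sqrt{Dh/k}+h)=C\eta_2(k)S$ in absolute value. As $0\preceq I-W\preceq2I$, the third has variance at most $16\sigma^2\cost_Y(\pi)/n$, so its absolute value is at most $\frac12\cost_Y(\pi)+160\sigma^2h$. There are at most $(n/k)^n\le e^{nh}$ partitions for each $k$, so these bounds hold for all $k$ and $\pi$, except with probability $2e^{-5}+4ne^{-9n}$. Minimizing over $\pi$ gives \eqref{eq:noise} for $j=2$. The failure probabilities sum to less than $0.05$ for $n\ge2$.
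\end{proof}

\begin{proposition}
\label{prop:scaling}
There are constants $A\ge a$ and $L_0$ such that, for every integer $L\ge L_0$, the following holds with probability at least $0.95$. For $j=1,2$ and all $k\in\{L,L^2,\dots\}$ with $k\le N_j$,
\begin{equation}
\label{eq:scaling}
q_j(k)\ge A^{-1}\min\{p_j(k),1\},\qquad\text{and}\qquad q_j(k)\le Ap_j(k)\ \text{ if }p_j(k)\le1/A .
\end{equation}
\end{proposition}

\begin{proof}
Write $r_0=p_j(k)^{1/2}$, so that $N_jr_0^d/v=k$.

\emph{Pairs.} For $r\le1$, the number of pairs $Y_i,Y_l$ within distance $r$ has mean $m$ between $N_1r^d/(av)$ and $aN_1r^d/v$. Disjoint pairs are independent, so its variance is at most $m+n^3(ar^d/v)^2\le m+Cm^2/n$. At $r=\min\{r_0,1\}/(2a)$ we have $m\le k/2$. At $r=2ar_0$, if this is at most $1$, we have $m\ge2k$. By Chebyshev's inequality, \eqref{eq:scaling} holds for any $A\ge4a^2$, except with probability $C(1/k+1/n)$. There are at most $2\log n/\log L$ values of $k$, so these probabilities sum to at most $C/\log L$.

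\emph{Blocks, lower bound.} Let $r=e^{-5}\min\{r_0,1\}/(4a)$, and call $i$ crowded if at least $k/4$ other points lie within $r$ of $Y_i$. Given $Y_i$, their number is binomial with mean at most $e^{-5}k/4$, so $i$ is crowded with probability at most $e^{-k}$. Except with probability $2e^{-k}$, at least half of the points are not crowded. In a block of size at least $k$, such a point is farther than $r$ from at least half of the other members. Hence $q_2(k)\ge r^2/4$.

\emph{Blocks, upper bound.} We use a greedy construction of the kind found in \citet{aggarwal}. Let $\rho_i$ be the distance from $Y_i$ to its $(k-1)$-th NN. Visit the points in order of increasing $\rho_i$, and make $Y_i$ a centre if no earlier centre is within $2\rho_i$. Then assign every point to a nearest centre. Two centres $Y_i,Y_l$ are more than $2\max\{\rho_i,\rho_l\}$ apart, so the block of a centre $Y_i$ contains all the points within $\rho_i$ of it, of which there are at least $k$. Every $Y_i$ is within $2\rho_i$ of its centre, so $\|Y_i-Y_l\|^2\le8\rho_i^2+8\rho_l^2$ inside a block. Therefore
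\begin{equation}
\label{eq:greedy}
q_2(k)\le\frac{16}n\sum_{i=1}^n\rho_i^2 .
\end{equation}
Suppose $r_0\le1$, and let $y\in M$ and $r=ur_0$ with $u\ge1$. We claim that $B(y,r)$ either contains $M$ or has mass at least $cuk/n$. For $r\le1$ this follows from \eqref{eq:ahlfors}. If $r>1$ and the ball does not contain $M$, then by connectedness $M$ has points at distances $0,1,\dots,\lfloor r\rfloor-1$ from $y$. The balls of radius $1/3$ about them are disjoint and lie in $B(y,r)$, whose mass is thus at least $cr/v\ge cur_0^d/v=cuk/n$.

Chernoff's bound now gives $P(\rho_i>ur_0)\le e^{-cuk}$ for $u\ge C$. Integrating, $\E(\rho_i^2/r_0^2-u_0^2)_+\le e^{-k}$ for a constant $u_0$. By Markov's inequality and \eqref{eq:greedy}, $q_2(k)\le16(u_0^2+1)r_0^2$ except with probability $e^{-k}$.

None of these constants depends on $L$, and the total failure probability is below $0.05$ for large $L$.
\end{proof}

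From now on $L$ is a fixed integer with $L\ge\max\{L_0,\,26B,\,(12A^2)^{\bar d^2}\}$.

\begin{proposition}
\label{prop:upper}
Let $V\ge C$ and $D\ge C\log V$. Under Assumptions~\ref{as:M}--\ref{as:X}, $P(\widehat d=d)\ge0.9$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\kappa\le c$ and $n\ge C\sqrt V$;
\item[(b)] $s^2\log V\le c$ and $n\ge C(1+\kappa)V$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the event where \eqref{eq:noise} and \eqref{eq:scaling} hold. Call $(j,k)$ \emph{low} if $Q_j(L^2k)<2S+1/(4A^2)$. If some admissible candidate is low, so is the selected one. It is therefore enough to show that every low admissible candidate returns $d$, and that one exists.

For a given candidate we drop the index $j$, and put $\eta=\eta_j(k)$ and $\varepsilon=B\eta S$. As $\eta_j$ is non-increasing, $\varepsilon$ bounds the last term of \eqref{eq:noise} at $k$, $Lk$ and $L^2k$. If $p(L^2k)\le1/A$, then \eqref{eq:scaling} gives
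\begin{equation}
\label{eq:growth}
12\le A^{-2}L^{2/d}\le\frac{q(Lk')}{q(k')}\le A^2L^{2/d},\qquad k'\in\{k,Lk\}.
\end{equation}

\emph{A low admissible candidate returns $d$.} Since $B\eta\le1$, we have $Q(k)\ge S$. By \eqref{eq:adm} and \eqref{eq:noise},
\[
26\varepsilon\le L\eta S\le Q(Lk)-Q(k)\le\tfrac32q(Lk)+2\varepsilon ,
\]
so $\varepsilon\le q(Lk)/16$. It follows that $Q(L^2k)-2S\ge q(L^2k)/4$. The candidate is low, so $q(L^2k)<A^{-2}$, and \eqref{eq:scaling} forces $p(L^2k)<1/A$. Thus \eqref{eq:growth} applies, and together with \eqref{eq:noise} it yields
\[
\tfrac14q(Lk')\le Q(Lk')-Q(k')\le2q(Lk'),\qquad k'\in\{k,Lk\}.
\]
The ratio in \eqref{eq:ratio} is then within a factor $8A^2$ of $L^{2/d}$, so $|\Psi(k)-2/d|<\bar d^{-2}$. The numbers $2/1,\dots,2/\bar d$ are more than $2\bar d^{-2}$ apart, so the nearest one is $2/d$.

\emph{A low admissible candidate exists.} Let $\delta=1/(8A^3)$, suppose $N_j\ge CV$, and take the largest $k\in\{L,L^2,\dots\}$ with $p(L^2k)\le\delta$. Then $L^2k\le a\sqrt\delta N_j\le N_j$. By maximality, $k\ge cN_j/V$ and $p(Lk)\ge\delta L^{-4}$. From \eqref{eq:noise}, \eqref{eq:scaling} and \eqref{eq:growth},
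\[
Q(k)\le Q(L^2k)\le2S+\frac3{16A^2}+\varepsilon,\qquad Q(Lk)-Q(k)\ge\frac{3\delta}{8AL^4}-2\varepsilon .
\]
So $(j,k)$ is low and admissible as soon as $\eta$ and $\eta S$ are below a small constant.

In case (b) take $j=2$. Then $\log(en/k)\le C\log V$, and \eqref{eq:eta} gives
\[
\eta\le C\sqrt{\log V/D},\qquad \eta S\le C\big(\sqrt{\kappa V/n}+s^2\log V\big).
\]
Both are small enough for a suitable choice of the constants in the statement.

In case (a) we have $s^2\log V\le\sqrt\kappa$, because $D\ge\log V$. If $n\ge V^2$, case (b) therefore applies. If $n<V^2$, take $j=1$. Then $N_1\ge CV$, $\eta\le C\sqrt{\log V/D}$ and $\eta S\le C\sqrt\kappa$, which again suffices.
\end{proof}

\section{Lower bounds}
\label{app:lower}
\subsection{Random tori of bounded reach}
For each $d\le\bar d$, fix a smooth real function $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $\int\psi^2=1$. Let $\T=(\R/\ell\mathbb Z)^d$ for an integer $\ell\ge3$. In this section $v=\ell^d$ is the volume of $\T$. Put
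\[
K(t-t')=\int_\T\psi(x-t)\psi(x-t')\,dx .
\]
The kernel $K$ vanishes outside $(-1,1)^d$, does not depend on $\ell$ there, and satisfies $K(t)<K(0)=1$ for $t\ne0$. Its Fourier series is $\sum_\omega\nu(\omega)\cos(\omega\cdot t)$, where $\nu(\omega)=|\widehat\psi(\omega)|^2/v\le1/v$ is a probability distribution on $(2\pi/\ell)\mathbb Z^d$.

We use two random maps $F=N^{-1/2}(\xi_1,\dots,\xi_N)$ from $\T$ to $\R^D$, with independent and identically distributed $\xi_j$.
\begin{itemize}
\item In the \emph{Gaussian map}, $N=D$ and $\xi_j$ is the smooth centred Gaussian field with covariance $K$. The reach of such embeddings was studied, for a fixed manifold, by \citet{adler}.
\item In the \emph{Fourier map}, $2N\le D$, the unused coordinates are zero, and $\xi_j(t)=(\cos\omega_j\cdot t,\ \sin\omega_j\cdot t)$. The frequency $\omega_j$ has law $\nu$ conditioned on $\|\omega\|\le\Omega$. These are the random features of \citet{rahimi}.
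\end{itemize}

\begin{proposition}
\label{prop:torus}
There are constants $\Omega$, $R_0\le1$ and $C_0\ge1$ with the following property. If $V\ge\max\{v,C\}$ and $N\ge C\log V$, then for either map, with probability at least $0.9$, $F$ is an embedding, $F(\T)$ has reach at least $R_0$ and volume at most $C_0v$, and the image of the uniform law on $\T$ has a density with $\sup f\le2\inf f$. Moreover, the atoms of the law of $\omega_j$ are at most $2/v$.
\end{proposition}

\begin{proof}
Suppose first that $F(t)\cdot F(t')-K(t-t')$ has $C^4$ norm at most $\epsilon_0$ on $\T^2$. Differentiating at $t=t'$ shows that the second derivatives of $F$ are bounded by a constant, and that the Gram matrix of the first derivatives is within $C\epsilon_0$ of the positive definite matrix $\int\nabla\psi\nabla\psi^\top$. For small $\epsilon_0$ the Jacobian is thus within a factor $\sqrt2$ of a constant. By Taylor's formula there is a constant $r_1$ such that, for $\|t'-t\|\le r_1$,
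\[
\|F(t')-F(t)-dF_t(t'-t)\|\le C\|t'-t\|^2,\qquad \|F(t')-F(t)\|\ge c\|t'-t\| .
\]
For points more than $r_1$ apart, $\|F(t')-F(t)\|^2\ge2-2K(t-t')-4\epsilon_0\ge c$, after decreasing $\epsilon_0$. So $F$ is an embedding, with the stated volume and density. In both cases the distance of $F(t')-F(t)$ from the tangent space at $F(t)$ is at most $\|F(t')-F(t)\|^2/(2R_0)$ for a constant $R_0$. By \citet[Theorem~4.18]{federer}, this inequality for all pairs is equivalent to the reach being at least $R_0$.

It remains to prove the $C^4$ bound. For the Gaussian map, $\E F(t)\cdot F(t')=K(t-t')$. For the Fourier map, the rapid decay of $\widehat\psi$ makes $\sum_{\|\omega\|>\Omega}(1+\|\omega\|)^4\nu(\omega)$ tend to zero as $\Omega\to\infty$, uniformly in $\ell$. For a large constant $\Omega$, the expectation is therefore within $\epsilon_0/2$ of $K(t-t')$ in $C^4$, and the conditioning at most doubles the atoms.

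Let $\Phi(t,t')=F(t)\cdot F(t')-\E F(t)\cdot F(t')$. At each point, a derivative $\partial\Phi$ of order at most five is an average of $N$ independent centred variables of bounded sub-exponential norm. By Bernstein's inequality, $(\E|\partial\Phi|^m)^{1/m}\le C\sqrt{m/N}$ for $1\le m\le N$. Take $m=\log V\ge2d+1$. The Sobolev embedding $W^{5,2d+1}\subset C^4$ on each unit cube of $\T^2$, followed by H\"older's inequality on that cube, gives $\|\Phi\|_{C^4}\le C\sum_\partial\|\partial\Phi\|_{L^m(\T^2)}$. Hence
\[
\E\|\Phi\|_{C^4}\le Cv^{2/m}\sqrt{m/N}\le C\sqrt{\log V/N},
\]
and Markov's inequality finishes the proof.
\end{proof}

For each $d$, let $\ell$ be the largest integer with $C_0\ell^d\le VR_0^d$, so that $cV\le v\le V$. Set $\sigma=sR_0$, and $Y_i=F(t_i)$ with $t_1,\dots,t_n$ independent and uniform on $\T$. On the event of Proposition~\ref{prop:torus}, Assumptions~\ref{as:M}--\ref{as:X} hold with $R=R_0$.

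\subsection{A second moment bound}
Let $\mathsf K$ be the matrix $(K(t_i-t_l))_{i,l\le n}$, let $\mathsf K'$ be its analogue for an independent sequence $t'_1,\dots,t'_n$, and put $\mathsf A=\mathsf K-I$ and $\mathsf A'=\mathsf K'-I$. We shall use the second moment method, as \citet{banks} do for Gaussian mixtures with a fixed number of components and proportional $n$ and $D$. Here the estimate must be uniform in $v$, $n$ and $D$. We obtain it by revealing the points one at a time.

\begin{proposition}
\label{prop:moment}
There is an absolute constant $C_1\ge1$ with the following property. Let $\theta>0$ and $b\ge1$ satisfy $\theta b\le1/4$, and put
\[
\lambda=D\theta^2,\qquad \Xi=C_1e^{C_1\lambda b},\qquad \epsilon=\Xi\lambda n/v .
\]
If $\epsilon(1+\lambda b)\le1/3$, then
\[
\E\Big[\mathbf 1\{\|\mathsf K\|\le b,\ \|\mathsf K'\|\le b\}\,\det(I-\theta^2\mathsf A\mathsf A')^{-D/2}\Big]\le e^{3\epsilon^2}.
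\]
\end{proposition}

\begin{proof}
All constants in this proof are absolute. Let $\mathbb S$ be the disjoint union of two copies of $\T$, with the $t_i$ in the first and the $t_i'$ in the second. For $x\in\mathbb S$, let $u_x\in L^2(\mathbb S)$ be the unit vector $\psi(\cdot-x)$, supported in the copy containing $x$. As $\|\psi\|_{L^1}\le1$, Young's inequality gives
\begin{equation}
\label{eq:bessel}
\int_{\mathbb S}\langle h,u_x\rangle^2dx\le\|h\|^2,\qquad h\in L^2(\mathbb S).
\end{equation}
Let $t,t'$ be independent and uniform on the two copies. Then $\E u_t=0$ because $\int\psi=0$, and $\E u_t\otimes u_t\preceq I/v$ by \eqref{eq:bessel}. The same holds for $t'$. So for every Hilbert--Schmidt operator $O$,
\begin{equation}
\label{eq:bilinear}
\E\langle u_t,Ou_{t'}\rangle=0,\qquad \E\langle u_t,Ou_{t'}\rangle^2\le\|O\|_F^2/v^2 .
\end{equation}

\emph{Step 1: a recursion.} Let $\mathcal U_i:\R^{2i}\to L^2(\mathbb S)$ have columns $u_{t_1},u_{t_1'},\dots,u_{t_i},u_{t_i'}$, and let $\mathcal A_i=\mathcal U_i^\top\mathcal U_i-I$. Let $\mathcal J_i$ be block diagonal with $i$ blocks $J=\left(\begin{smallmatrix}0&\theta\\ \theta&0\end{smallmatrix}\right)$. Define
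\[
\zeta_i=\det(I-\mathcal J_i\mathcal A_i)^{-D/2},\qquad G_i=\mathcal U_i(\mathcal J_i^{-1}-\mathcal A_i)^{-1}\mathcal U_i^\top ,
\]
with $\zeta_0=1$ and $G_0=0$. After reordering, $\mathcal A_n=\mathsf A\oplus\mathsf A'$, so $\zeta_n=\det(I-\theta^2\mathsf A\mathsf A')^{-D/2}$. The events $\mathcal E_i=\{\|\mathcal U_i\|^2\le b\}$ decrease with $i$, and $\mathcal E_n$ is the event in the statement. On $\mathcal E_i$ we have $\|\mathcal A_i\|\le b$, whence
\[
\|G_i\|\le b/(\theta^{-1}-b)\le2\theta b\le1/2 .
\]

Condition on the first $i$ pairs, and assume $\mathcal E_i$. Until the end of Step 3, $\E$ denotes expectation over the next pair $(t,t')$, and $\Delta$ denotes an increment from $i$ to $i+1$. Write $G=G_i$, $\Sigma=I+G$ and $U=(u_t,u_{t'})$. Let $z=U^\top GU$, a symmetric $2\times2$ matrix. Since $U^\top U=I_2$, the Schur complement of $\mathcal J_i^{-1}-\mathcal A_i$ in $\mathcal J_{i+1}^{-1}-\mathcal A_{i+1}$ is $J^{-1}-z$. The block formulas for the determinant and the inverse give
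\begin{equation}
\label{eq:recursion}
\Delta\log\zeta=-\tfrac D2\log\delta,\qquad \Delta G=\Sigma U\,\mathsf N\,U^\top\Sigma ,
\end{equation}
where $\delta=\det(I-Jz)=(1-\theta z_{12})^2-\theta^2z_{11}z_{22}\ge3/4$ and
\[
\mathsf N=(J^{-1}-z)^{-1}=\frac1\delta\begin{pmatrix}\theta^2z_{22}&\theta(1-\theta z_{12})\\ \theta(1-\theta z_{12})&\theta^2z_{11}\end{pmatrix}.
\]
Note that $|\mathsf N_{12}-\theta|\le C\theta^2\|z\|_F$.

\emph{Step 2: a potential.} Put $g(x)=\langle u_x,Gu_x\rangle$ and
\[
H=H_i=\|G\|_F^2+v\int_{\mathbb S}g^2 .
\]
As $z_{11}=g(t)$ and $z_{22}=g(t')$, \eqref{eq:bilinear} gives $\E\|z\|_F^2\le2H/v^2$. Expanding the logarithm in \eqref{eq:recursion}, we get $\Delta\log\zeta=m_1+r_1$, with $m_1=D\theta z_{12}$ and $|r_1|\le C\lambda\|z\|_F^2$. Thus
\begin{equation}
\label{eq:inc1}
\E m_1=0,\quad \E m_1^2\le\frac{D\lambda H}{v^2},\quad \E|r_1|\le\frac{C\lambda H}{v^2},\quad |m_1|+|r_1|\le C\lambda b .
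\end{equation}
We claim that likewise $\Delta H=m_2+r_2$, with
\begin{equation}
\label{eq:inc2}
\E m_2=0,\quad \E m_2^2\le\frac{C\theta^2H}{v},\quad \E|r_2|\le C\theta^2\Big(1+\frac Hv\Big),\quad |m_2|+|r_2|\le Cv\theta^2b .
\end{equation}

Since $\|\mathsf N-J\|\le C\theta^2$ and $\|\Delta G\|_F\le C\theta$, the increment of $\|G\|_F^2$ is $4\theta\langle u_t,\Sigma G\Sigma u_{t'}\rangle$ up to an error of at most $C\theta^2$. For the second part of $H$, let $w_1(x)=\langle u_t,\Sigma u_x\rangle$ and $w_2(x)=\langle u_{t'},\Sigma u_x\rangle$. By \eqref{eq:bessel}, for $j=1,2$,
\[
|w_j(x)|\le C,\qquad \int_{\mathbb S}w_j^2\le C,\qquad \E w_j(x)^2\le C/v .
\]
By \eqref{eq:recursion}, $\Delta g=2\theta w_1w_2+\rho$, where
\[
|\rho|\le C\theta^2\big(|z_{22}|w_1^2+|z_{11}|w_2^2+\|z\|_F|w_1w_2|\big).
\]
The pair $(z_{11},w_1)$ depends only on $t$, and $(z_{22},w_2)$ only on $t'$. Independence and the Cauchy--Schwarz inequality therefore give
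\begin{equation}
\label{eq:rho}
\E|\rho(x)|\le\frac{C\theta^2\sqrt H}{v^2},\qquad \E\int_{\mathbb S}w_1^2w_2^2\le\frac Cv,\qquad \E\int_{\mathbb S}\rho^2\le\frac{C\theta^4H}{v^2}.
\end{equation}
Let $O=\int_{\mathbb S}g(x)\,u_x\otimes u_x\,dx$, so that $\int gw_1w_2=\langle u_t,\Sigma O\Sigma u_{t'}\rangle$. We take
\[
m_2=4\theta\langle u_t,\Sigma(G+vO)\Sigma u_{t'}\rangle,\qquad\text{so that}\qquad |r_2|\le C\theta^2+2v\int_{\mathbb S}|g\rho|+v\int_{\mathbb S}(\Delta g)^2 .
\]
By \eqref{eq:bessel}, $\|O\|\le\sup|g|\le2\theta b$, and
\[
\|O\|_F^2=\iint g(x)g(y)\langle u_x,u_y\rangle^2dx\,dy\le\iint g(x)^2\langle u_x,u_y\rangle^2dx\,dy\le\int_{\mathbb S}g^2 .
\]
Hence $\|G+vO\|_F^2\le2vH$, and \eqref{eq:bilinear} gives the first two claims in \eqref{eq:inc2}. The third follows from \eqref{eq:rho} and $\int|g|\le(2v\int g^2)^{1/2}\le\sqrt{2H}$. The fourth follows from $\|G+vO\|\le4v\theta b$, $\int|\rho|\le C\theta^2$ and $\int(\Delta g)^2\le C\theta^2$.

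\emph{Step 3: an exponential moment.} Let $\gamma=3\Xi D\lambda/v^2$ and $0\le\gamma'\le n\gamma$. Put $m=m_1+\gamma'm_2$ and $r=r_1+\gamma'r_2$. Since $n\gamma v\theta^2b=3\epsilon\lambda b\le1$, we have $|m|+|r|\le C(1+\lambda b)$. Now use the inequality $e^{m+r}\le1+m+(m^2+|r|)e^{|m|+|r|}$ with \eqref{eq:inc1} and \eqref{eq:inc2}. If $C_1$ is large enough,
\[
\E e^{m+r}\le1+\Xi\Big(\frac{D\lambda}{v^2}+\frac{n^2\gamma^2\theta^2}v+\frac{n\gamma\theta^2}v\Big)H+\Xi n\gamma\theta^2 .
\]
The coefficient of $H$ equals $\gamma(1/3+3\epsilon^2/v+\epsilon/D)\le\gamma$, and the last term equals $3\epsilon^2/n$. Thus
\begin{equation}
\label{eq:onestep}
\E\exp(\Delta\log\zeta+\gamma'\Delta H)\le\exp(\gamma H+3\epsilon^2/n).
\end{equation}

\emph{Step 4: iteration.} Let $\mathcal M_i=\zeta_i\exp((n-i)\gamma H_i)$ on $\mathcal E_i$, and $\mathcal M_i=0$ elsewhere. Apply \eqref{eq:onestep} with $\gamma'=(n-i-1)\gamma$. As $\mathcal E_{i+1}\subset\mathcal E_i$, the conditional expectation of $\mathcal M_{i+1}$ given the first $i$ pairs is at most $e^{3\epsilon^2/n}\mathcal M_i$. Since $\mathcal M_0=1$, we obtain $\E\mathcal M_n\le e^{3\epsilon^2}$, which is the claim.
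\end{proof}

\subsection{Manifolds that look like pure noise}
Let $P_d$ be the law of $X$ for the Gaussian map in dimension $d$, averaged over $F$. Let $P_0$ be the law of an $n\times D$ matrix with independent $\mathcal N(0,\sigma^2+1/D)$ entries.

\begin{proposition}
\label{prop:hide}
Let $V\ge C$ and $D\ge C\log V$. The total variation distance between $P_d$ and $P_0$ is at most $0.1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\le c\sqrt V$;
\item[(b)] $\kappa\ge C$, $s\le c$ and $n\le c\,s^4D\,V^{1-C/\sqrt\kappa}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Divide $X$ by $(\sigma^2+1/D)^{1/2}$, and put $\theta=1/(1+\sigma^2D)$. Given $t_1,\dots,t_n$, the columns are independent with law $\mathcal N(0,I+\theta\mathsf A)$, while under $P_0$ they have law $\mathcal N(0,I)$. Since $P(\mathsf A\ne0)\le2^dn^2/v$, case (a) follows.

In case (b), put $\Lambda=\sigma^2\sqrt D$. Then $\Lambda^2=R_0^4s^4D$, $\lambda\le\Lambda^{-2}$ and $\Lambda\sqrt{\log V}=R_0^2\sqrt\kappa\ge1$. Choose
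\[
m=\big\lceil\Lambda^2+\Lambda\sqrt{\log V}\big\rceil,\qquad b=3^dm .
\]
Divide $\T$ into $v$ unit cubes. The entries of $\mathsf K$ lie in $[-1,1]$, and vanish unless the two points are in equal or adjacent cubes. So $\|\mathsf K\|\le b$ if no cube holds more than $m$ points, and
\[
\pi_0:=P(\|\mathsf K\|>b)\le v\Big(\frac{en}{mv}\Big)^m .
\]
This is at most $10^{-3}$ if $n\le(mv/e)(10^3v)^{-1/m}$. The latter follows from the hypothesis on $n$, because $m\ge\Lambda^2$ and $m\ge R_0^2\sqrt\kappa$. Next,
\[
\theta b\le C\big(s^2+\sqrt{\log V/D}\big)\le\tfrac14,\qquad \lambda b\le C\big(1+\kappa^{-1/2}\log V\big).
\]
In the notation of Proposition~\ref{prop:moment}, it follows that $\epsilon(1+\lambda b)\le CV^{C/\sqrt\kappa}n/(\Lambda^2V)$. This is at most $0.01$ for a suitable choice of the constants in (b).

Let $\mathcal L_t$ be the likelihood ratio with respect to $P_0$ given $t=(t_1,\dots,t_n)$, and let $\bar{\mathcal L}$ be the average of $\mathbf 1\{\|\mathsf K\|\le b\}\mathcal L_t$ over $t$. Then $\bar{\mathcal L}\le dP_d/dP_0$ and $\int\bar{\mathcal L}\,dP_0=1-\pi_0$. If $\|\theta\mathsf A\|<1$ and $\|\theta\mathsf A'\|<1$, a Gaussian integral gives $\int\mathcal L_t\mathcal L_{t'}\,dP_0=\det(I-\theta^2\mathsf A\mathsf A')^{-D/2}$. Proposition~\ref{prop:moment} thus yields $\int\bar{\mathcal L}^2dP_0\le e^{3\epsilon^2}$. By the Cauchy--Schwarz inequality, the total variation distance is at most
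\[
\tfrac12\Big(\pi_0+\sqrt{e^{3\epsilon^2}-1+2\pi_0}\Big)<0.1 .\qedhere
\]
\end{proof}

\subsection{Manifolds with matching moments}
For the last regime we match moments, as \citet{regev} do for Gaussian mixtures. The Fourier map lets us match them exactly between manifolds of different dimensions.

\begin{proposition}
\label{prop:match}
Let $V\ge C$, $D\ge C\log V$ and $s^2\log V\ge C$. For any $d,d'\le\bar d$ there are two laws satisfying Assumptions~\ref{as:M}--\ref{as:X}, with dimensions $d$ and $d'$ and the same $R$ and $\sigma$, under which the distributions of $X_1$ are at total variation distance at most $\frac14V^{-c\log(s^2\log V)}$.
\end{proposition}

\begin{proof}
Use the Fourier map with the same $N=\lceil C\log V\rceil$ in both dimensions, and let $p=\lfloor c\log V\rfloor\ge2$. If $c$ is small, the number of $z\in\mathbb Z^N$ with $\|z\|_1\le p$ is at most
\[
\binom{2N+p}p\le\Big(\frac{e(2N+p)}p\Big)^p\le\sqrt V .
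\]
For each $z\ne0$ we have $P(\sum_jz_j\omega_j=0)\le2/v$, by conditioning on all the frequencies but one. So in each dimension we can fix a map that satisfies the conclusions of Proposition~\ref{prop:torus} and has $\sum_jz_j\omega_j\ne0$ whenever $0<\|z\|_1\le p$.

A polynomial of degree at most $p$ in $F(t)$ is a linear combination of the functions $\exp(\mathrm i\sum_jz_j\omega_j\cdot t)$, $\|z\|_1\le p$. The coefficients depend only on the polynomial and on $N$, and only the term $z=0$ has non-zero mean. Hence the two laws $\mu,\mu'$ of $Y_1$ have the same moments up to order $p$. Both are carried by the unit sphere.

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I_D)$, and let $\chi=\mu-\mu'$. When $p\sigma^2\ge2e$,
\[
\int\frac{(\chi*\phi)^2}\phi=\iint e^{y\cdot y'/\sigma^2}d\chi(y)\,d\chi(y')\le4\sum_{m>p}\frac1{m!\,\sigma^{2m}}\le4\Big(\frac e{p\sigma^2}\Big)^p .
\]
By the Cauchy--Schwarz inequality, the total variation distance is at most $(e/(p\sigma^2))^{p/2}$. Finally, $p\sigma^2/e\ge4(s^2\log V)^{1/2}$ when $s^2\log V\ge C$, so the distance is at most $\frac14(s^2\log V)^{-p/4}$.
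\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The upper bounds and the assertion about IRIDE are Proposition~\ref{prop:upper}.

Fix $d\ne d'$. Suppose that two mixtures of laws satisfying the assumptions, one for each dimension, give distributions of $X$ at total variation distance less than $1/2$. Then the two error probabilities of any estimator sum to more than $1/2$, so one of them exceeds $1/4$.

For (i) and (ii), condition the Gaussian map on the event of Proposition~\ref{prop:torus}. This changes $P_d$ by at most $0.1$ in total variation. For the sample sizes of Proposition~\ref{prop:hide}, both mixtures are then within $0.2$ of $P_0$, and hence within $0.4$ of each other. For (iii), take the two laws of Proposition~\ref{prop:match}. Their $n$-fold products are within $1/4$ of each other for $n\le V^{c\log(s^2\log V)}$. All these laws have $R=R_0$ and $\sigma=sR_0$.
\end{proof}

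\end{document}
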